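# The Cost of Unknown Loadings: Minimax Limits of Representation Learning for High-Dimensional Causal Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When mediators and confounders are latent, existing guarantees for root-$n$ mediation analysis require the factors to be learned with error $o(n^{-1/4})$, up to a transformation with a Lipschitz left inverse. We study when this accuracy is attainable and whether any estimator can do without it. We consider $d$ factors with a density bounded above and below on a cube, observed through $q$ measurements with standard Gaussian errors and unknown bi-Lipschitz loadings of strength $\kappa\le q$. Up to a logarithm, the best worst-case factor error is the smaller of one and
$$\kappa^{-1/2}+\{q/(n\kappa^2)\}^{1/(d+4)}+n^{-1/d}.$$
The lower bound holds even if the training factors are revealed, and the upper bound uses the measurements alone. We also prove that the cost of learning the loadings limits every estimator of the mediation functional, even when the outcome regression and both propensity scores are known. For bounded outcomes, Lipschitz nuisance functions, overlap, and at most four factors in total, we obtain the minimax rate up to logarithms. For example, with three pervasive mediator factors and no covariates, the root-$n$ threshold is about $n^{3/4}$ measurements, rather than the $n^{1/2}$ that suffice for linear loadings.

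## 1 Introduction

Mediation analysis separates a treatment effect into a part transmitted by mediators and a remainder (Pearl, 2001; Imai et al., 2010). In molecular studies, the mediators and confounders are often hidden states that influence thousands of noisy measurements. Bo, Mukherjee and Ghassami (2026) propose MediEncoder for this setting. It trains coupled autoencoders for the covariates and mediators and inserts their outputs into an influence function-based estimator. Their efficiency theorem requires the outputs to lie within $o(n^{-1/4})$ of a transformation of the factors that has a Lipschitz left inverse. They derive this accuracy from stability and excess-risk hypotheses on the training objective.

With $q$ measurements of pervasive factors and linear loadings, the factor error is of order $q^{-1/2}$ (Fan and Liao, 2022), and the resulting mediation bias is of order $1/q$ (Yadav et al., 2026). Thus $q\gg\sqrt n$ suffices. For nonlinear loadings, matching, local principal components and autoencoders give upper bounds (Feng, 2023; Deaner et al., 2026; Shen and Xiu, 2024); see Appendix A. These results leave two questions open. How accurate can a learned representation be, with or without coupling? And can an estimator that bypasses the representation do better?

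We address both for unknown bi-Lipschitz loadings and standard Gaussian measurement errors. The obstacle is that the direction in which the measurements vary can change from one small region of the latent space to the next. It must then be learned from the few units in each region.

We make three contributions. **(i)** We prove a lower bound for all estimators of the mediation functional, in every latent dimension. It holds with known analytic outcome regression and propensity scores. **(ii)** For Lipschitz nuisance functions, we give a polynomial-time estimator that matches the bound up to logarithms when there are at most four factors in total. With at most three, it is oracle-efficient once the factor strengths exceed the resulting thresholds by logarithmic factors. **(iii)** We determine the minimax factor error up to a logarithm, in every dimension. In this model, no coupling or other supervision improves its worst-case order by more than that logarithm.

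## 2 Model Description

Let $A\in\{0,1\}$ be the treatment and $Y\in[0,1]$ the outcome. The latent covariates and mediators are $\boldsymbol f_X\in[0,1]^{\bar p}$ and $\boldsymbol f_M\in[0,1]^{\bar q}$, where $\bar p\ge0$ and $\bar q\ge1$. Write $\boldsymbol f=(\boldsymbol f_X,\boldsymbol f_M)$ and $\bar d=\bar p+\bar q$. We observe $n$ independent copies of $(X,A,M,Y)$, with
$$X=\phi_X(\boldsymbol f_X)+\boldsymbol u_X\in\mathbb R^p,\qquad M=\phi_M(\boldsymbol f_M)+\boldsymbol u_M\in\mathbb R^q .$$
The nuisance functions are
$$\pi_1=\Pr(A=1\mid \boldsymbol f_X),\qquad \rho=\Pr(A=1\mid \boldsymbol f),$$
$$\mu_1=\mathbb E(Y\mid A=1,\boldsymbol f),\qquad \mu_{10}=\mathbb E(\mu_1\mid A=0,\boldsymbol f_X).$$
Our target is $\theta_0=\mathbb E\mu_{10}$. Under consistency, positivity and sequential exchangeability, it equals the cross-world mean $\mathbb E\,Y^{(1,\boldsymbol f_M^{(0)})}$. If $\boldsymbol f$ is observed, its efficient influence function is $\Psi-\theta_0$ (Tchetgen Tchetgen and Shpitser, 2012), where
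$$\Psi=\mu_{10}+\frac{A(1-\rho)}{\rho(1-\pi_1)}(Y-\mu_1)+\frac{1-A}{1-\pi_1}(\mu_1-\mu_{10}).$$

The measurements form two *blocks*. Statements about either block use the generic symbols $(f,M,\phi,d,q,\kappa)$. Thus $(d,q,\kappa)$ stands for $(\bar p,p,\kappa_X)$ or $(\bar q,q,\kappa_M)$.

**Assumption 1 (Measurements).** The errors $\boldsymbol u_X,\boldsymbol u_M$ are standard Gaussian and independent of each other and of $(\boldsymbol f,A,Y)$. In each block, $q\ge2d$, $1\le\kappa\le q$, and
$$L^{-1}\sqrt\kappa\,|f-f'|\le|\phi(f)-\phi(f')|\le L\sqrt\kappa\,|f-f'|\quad\text{for all }f,f'\in[0,1]^d .$$

**Assumption 2 (Latent law).** The density of $\boldsymbol f$ lies in $[1/L,L]$. The functions $\pi_1,\rho$ take values in $[1/L,1-1/L]$, and $\pi_1,\rho,\mu_1,\mu_{10}$ are $L$-Lipschitz.

Let $\mathcal P$ be the class of laws satisfying both assumptions. The ambient dimensions and strengths are known and may vary with $n$. The case $\kappa=q$ is that of *pervasive* factors. The constant $L$ is known, fixed, and at least some $L_0(\bar p,\bar q)$. Constants $c,C,n_0$ depend only on $(L,\bar p,\bar q)$, and $n\ge n_0$ throughout.

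For each block, define
$$\varepsilon=1\wedge\Big[\kappa^{-1/2}+\min\Big\{\Big(\frac q{n\kappa^2}\Big)^{\frac1{d+4}},\Big(\frac q{\kappa^2}\Big)^{\frac14}\Big\}\Big],\qquad 
\delta=1\wedge\Big[\kappa^{-1/2}+\Big(\frac q{n\kappa^2}\Big)^{\frac1{d+4}}+n^{-1/d}\Big].$$
Subscripts $X$ and $M$ indicate the block, and $\varepsilon_X=0$ if $\bar p=0$. Since $\{q/(n\kappa^2)\}^{1/(d+4)}$ is a weighted geometric mean of $(q/\kappa^2)^{1/4}$ and $n^{-1/d}$,
$$\varepsilon\le\delta\le\varepsilon+2n^{-1/d}.\tag{1}$$

Following Bo et al. (2026), we measure an encoder $g:\mathbb R^q\to\mathbb R^k$ by
$$d_{\mathcal V}(g)=\inf_{\nu}\|g(M)-\nu(f)\|_{L_2(P)}.$$
The infimum is over measurable $\nu$ with $|\nu(f)-\nu(f')|\ge|f-f'|$, that is, maps with a 1-Lipschitz left inverse. Some such normalization is needed, since otherwise shrinking $g$ would make the loss arbitrarily small.

## 3 Proposed Method: Multiscale Stratification

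The method estimates latent distances in each block, converts them into labels, and applies the mediation formula to the labels. Its role is to show that the lower bounds are sharp.

**Estimating distances.** Algorithm 1 repeatedly halves the radius of each unit's neighborhood, using a principal component analysis within a slightly larger neighborhood. It uses constants $b_0,k_0,C_0$ chosen in Appendix C. Put $h_0=C_0\delta\log n$ and suppose $h_0\le1$.

> **Algorithm 1: Latent distances in one block**
>
> 1. Set $R_k=2^{-k}L\sqrt{\kappa d}$ and $K=\max\{k:R_k\ge\sqrt\kappa\,h_0\}$. For $k\le0$, let $N_k(i)$ contain all units.
> 2. Set $\sigma^2=3K+3$. For each unit, draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{\sigma^2}$ with average $\bar\xi$, and form the copies $M_i+\sigma(\xi_t-\bar\xi)$. Reserve three copies for each level $k$.
> 3. For $k=0,\dots,K-1$ and each unit $i$, let $I=N_{k-2}(i)$ and $m=|I|$. Let $Z,Z',Z''$ be the $m\times q$ matrices of the three level-$k$ copies for units in $I$.
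>    - With $H=I_m-\mathbf 1\mathbf 1^\top/m$, form $\hat G=H(ZZ^\top-\sigma^2qI_m)H$. Let $\mathcal W$ be the span of its $k_0$ leading eigenvectors in $\mathbf 1^\perp$, or all of $\mathbf 1^\perp$ if $m\le k_0$.
>    - For $j\in N_k(i)$, compute
>    $$\Gamma_{ij}=\max_{\alpha\in\mathcal W,\ |\alpha|\le b_0/\sqrt m}\big\{2\alpha^\top Z'(Z''_j-Z''_i)-\alpha^\top\hat G\alpha\big\}.$$
>    - Set $N_{k+1}(i)=\{i\}\cup\{j\in N_k(i):\Gamma_{ij}\le R_k^2/8\}$.
> 4. Return $\hat D_{ij}=L\kappa^{-1/2}\min\{R_k:0\le k\le K,\ j\in N_k(i),\ i\in N_k(j)\}$.

**Labels.** Fix $h\in[h_0,1]$, and put $C_1=4L^2$ and $C_2=C_1(C_1+2)$. Run Algorithm 1 on a training sample. Greedily select a maximal set $\mathcal A$ of *landmarks* with $\hat D_{ab}>C_2h$ for distinct $a,b\in\mathcal A$. To label a new unit $0$, add it to the training sample and rerun Algorithm 1 with fresh auxiliary noise. Its label is a landmark minimizing the new $\hat D_{0a}$.

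**Cross-fitted estimation.** Set
$$h=(\varepsilon_X+\varepsilon_M+n^{-1/\bar d})\log^2n.$$
Train on one half of the sample, and give each unit in the other half a covariate label $S$ and a mediator label $T$. If $\bar p=0$, then $S$ is constant. On the second half, of size $n'$, compute
$$\sum_s\frac{n_s}{n'}\sum_t\frac{n_{st0}}{n_{s0}}\,\bar Y_{st1}.\tag{2}$$
Here $n_s,n_{sa},n_{sta}$ count units with the indicated values of $(S,T,A)$, and $\bar Y_{st1}$ is a treated cell mean. Use $1/2$ instead if $h>1$ or a cell is empty. Exchange the halves, and let $\hat\theta$ be the size-weighted average of the two estimates.

## 4 Theoretical Analysis

Our main lower bound holds on subclasses in which the nuisance functions are as simple as one could ask. Let $\mathcal P_M\subset\mathcal P$ consist of the laws with
$$\pi_1=\tfrac12,\qquad\rho=(\tfrac32+f_{M,1})^{-1},\qquad\mu_1=f_{M,1}.$$
If $\bar p\ge1$, let $\mathcal P_X\subset\mathcal P$ consist of those with $\pi_1=\rho=(\tfrac32+f_{X,1})^{-1}$ and $\mu_1=\mu_{10}=f_{X,1}$.

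**Theorem 1.** *For every estimator $\tilde\theta$,*
$$\sup_{P\in\mathcal P_M}P\Big(|\tilde\theta-\theta_0|\ge\frac{c\,\varepsilon_M^2}{\log^2n}\Big)\ge\frac13 .$$
*If $\bar p\ge1$, the same holds with $(\mathcal P_X,\varepsilon_X)$ in place of $(\mathcal P_M,\varepsilon_M)$.*

The form of $\varepsilon$ has a simple interpretation. A latent cell of side $r$ contains about $nr^d$ units, whose signals differ by a squared length of about $\kappa r^2$. An unknown direction in $\mathbb R^q$ is hard to detect there when
$$\kappa^2r^4(1+nr^d)\lesssim q.$$
This alone gives no lower bound for $\theta_0$, because an estimator can pool weak evidence over many cells. The proof excludes pooling by using a perturbation with $\log n$ vanishing moments. It then reparametrizes the factors so that the nuisance functions are identical under both hypotheses.

**Theorem 2.** *Uniformly over $\mathcal P$, the estimator of Section 3 satisfies*
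$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n(\Psi_i-\theta_0)+\mathcal R_n,\qquad \mathbb E|\mathcal R_n|\le C\big\{(n\log n)^{-1/2}+hn^{-1/2}+h^2\big\}.$$
*In particular, if $h=o(n^{-1/4})$ and $\operatorname{Var}\Psi\to\sigma_{\rm eff}^2>0$, then $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\sigma^2_{\rm eff})$.*

**Corollary 1.** *In every dimension,*
$$c\Big(n^{-1/2}+\frac{\varepsilon_X^2+\varepsilon_M^2}{\log^2n}\Big)\le\inf_{\tilde\theta}\sup_{P\in\mathcal P}\mathbb E|\tilde\theta-\theta_0|\le C\big\{n^{-1/2}+(\varepsilon_X^2+\varepsilon_M^2+n^{-2/\bar d})\log^4n\big\}.$$
*For $\bar d\le4$, the minimax rate is therefore $n^{-1/2}+\varepsilon_X^2+\varepsilon_M^2$, up to logarithmic factors.*

The term $n^{-1/2}$ in the lower bound follows by taking $Y$ independent of everything else, with law Bernoulli$(1/2)$ or Bernoulli$(1/2+n^{-1/2}/4)$. The rest follows from Theorems 1 and 2.

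We next turn to the representation itself.

**Theorem 3.** *Consider either block.*

*(a) Let $\hat g$ be any encoder, with any output dimension, trained on the observations together with all their latent factors. Then*
$$\sup_{P\in\mathcal P}P\{d_{\mathcal V}(\hat g)\ge c\delta\}\ge c.$$

*(b) There is an encoder $\hat g:\mathbb R^q\to\mathbb R^d$, trained only on that block's measurements, such that*
$$\sup_{P\in\mathcal P}\mathbb E\,d_{\mathcal V}(\hat g)\le C\delta\log n.$$

**Remark 1 (Coupling and the factor condition).** Part (a) covers MediEncoder with any architecture, alignment weight and tuning rule. Such choices cannot improve on separate unsupervised encoders by more than a logarithm in the worst case. If a block has $d\ge4$, no encoder has error $o_p(n^{-1/4})$ uniformly over $\mathcal P$, however many measurements are taken. For $\bar d\le4$, (1) and Corollary 1 show that the minimax rate for $\theta_0$ is $n^{-1/2}$ plus the sum of the squared minimax factor errors, up to logarithms. Thus bypassing the encoder gains no power of $n$.

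## 5 Examples

**Root-$n$ thresholds.** By Theorem 1, a uniform root-$n$ rate requires $\varepsilon\lesssim n^{-1/4}\log n$ in each block. Ignoring logarithms, this says
$$\kappa\gtrsim\max\big\{n^{1/2},\ q^{1/2}n^{\min(d,4)/8}\big\}.\tag{3}$$
For $\bar d\le3$, exceeding (3) in each block by a suitable power of $\log n$ gives oracle efficiency. With pervasive factors and no covariates, the thresholds are as follows, up to logarithms.

| Mediator factors | Measurements needed | Converse proved here |
|---|---|---|
| 1 or 2 | $n^{1/2}$ | oracle efficiency |
| 3 | $n^{3/4}$ | oracle efficiency |
| 4 | $n$ | root-$n$ rate up to logarithms |
| 5 or more | at least $n$ | none |

**One weak factor.** Take $\bar p=0$, $\bar q=1$, $q=n^2$ and $\kappa=n$. The usual measurement-error term $1/\kappa$ is only $1/n$, yet the minimax rate for $\theta_0$ is $n^{-2/5}$ up to logarithms. The loadings in the proof of Theorem 1 are infinitely differentiable, and their derivatives of order $k\ge1$ have norm at most $C_k\sqrt\kappa\,(\log n/\varepsilon)^{k-1}$. In this example the lower bound therefore persists when the first three derivatives of the loadings are bounded in root mean square over the $q$ coordinates.

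## 6 Conclusion

Unknown nonlinear loadings impose a cost that depends jointly on the sample size, the number of measurements and the factor strength. In the model studied here, the cost remains when the nuisance functions are known, and supervision does not remove it from the representation.

**Limitations and future work.** The bounds leave logarithmic gaps. For $\bar d>4$, the bounds for $\theta_0$ match only when $\varepsilon_X^2+\varepsilon_M^2$ is at least of order $n^{-2/\bar d}$, up to logarithms. The upper bounds use the Gaussian error law and known strengths; the lower bounds automatically extend to larger models. The least favorable loadings have curvature that is unbounded relative to $\sqrt\kappa$, and bounded relative curvature or additive structure may permit faster rates.

# Appendix

## A Related Work

**Nonlinear factor models.** Feng (2020, 2023) combines matching with local principal components. Deaner et al. (2026) use the pseudo-distance of Zhang et al. (2017) for doubly robust inference. For pervasive bi-Lipschitz loadings, Euclidean matching has resolution $q^{-1/4}+n^{-1/d}$ up to logarithms, and the faster guarantees in these papers use further informativeness or smoothness conditions. Bounds based on reconstructing Lipschitz loadings involve the regression rate $n^{-1/(d+2)}$ (Shen and Xiu, 2024). When $q$ lies polynomially between $n^{2/(d+2)}$ and $n^{4/d}$, our factor error $(nq)^{-1/(d+4)}$ is polynomially smaller than both.

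**Clustering and geometry.** The local signal condition is the known threshold for high-dimensional Gaussian mixtures (Giraud and Verzelen, 2019; Ndaoud, 2022). Ndaoud also uses a supervised problem to obtain a lower bound. Multiscale principal component analysis appears in Little et al. (2017), and Step 2 of Algorithm 1 is Gaussian data fission (Leiner et al., 2025). Huang et al. (2026) recover latent distances in a different model, based on noisy pairwise observations.

**Functional estimation.** Robins et al. (2009) establish the smoothness threshold for doubly robust functionals with observed covariates. It corresponds to dimension four for Lipschitz nuisances. Our obstruction is different, since it persists with known nuisances. Its proof uses moment matching (Lepski et al., 1999; Cai and Low, 2011) and the second-moment method (Ingster and Suslina, 2003).

## B Proof of Theorem 1

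### B.1 Loadings with hidden directions

Let $r\le r_0$ be the reciprocal of an integer, where $r_0\le1/12$ is a small constant. Partition $[0,1]^d$ into cubes $Q$ of side $r$ with centers $z_Q$. For $z\in Q$, use local coordinates $t=(t_1,t')=(z-z_Q)/r$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac18,\frac18]^d$ and zero outside $[-\frac14,\frac14]^d$. Set $b(t)=t_1\chi(t)$ and $q'=q-d\ge q/2$. Given vectors $v_Q\in\mathbb R^{q'}$, define
$$\phi_v(z)=\big(\sqrt\kappa\,\{z-rb(t)e_1\},\ b(t)v_Q\big),\qquad z\in Q .$$
On the *core* $|t|_\infty\le1/8$, the first component does not depend on $t_1$, and the second equals $t_1v_Q$. Call $v$ *regular* if $\frac12\sqrt\kappa r\le|v_Q|\le2\sqrt\kappa r$ for every $Q$.

**Lemma 1.** *For regular $v$, the map $\phi_v/\sqrt\kappa$ is smooth and bi-Lipschitz, with a constant depending only on $d$.*

*Proof.* The function $b$ vanishes near cell boundaries, and the Jacobian of $\phi_v$ has norm at most $C\sqrt\kappa$. For the lower bound, write $\beta(z)=rb(t)$ and $F(z)=z-\beta(z)e_1$. Then
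$$|z-z'|\le|F(z)-F(z')|+|\beta(z)-\beta(z')|.$$
If $z,z'$ share a cell, the last term is at most $2|\phi_v(z)-\phi_v(z')|/\sqrt\kappa$, by regularity.

Otherwise, note that $F$ replaces $t_1$ by $(1-\chi(t))t_1$, and so maps each cell into itself. If $\beta(z)\ne0$, then $F(z)$ is at distance at least $r/4\ge|\beta(z)|$ from every other cell. Thus both $|\beta(z)|$ and $|\beta(z')|$ are at most $|F(z)-F(z')|$. ∎

We place the following prior on $v$.

- If $\kappa r^2\le1$, set $v_Q=\sqrt\kappa\,re_1$ deterministically.
- If $\kappa r^2>1$, draw the $v_Q$ independently from $\mathcal N(0,s^2I_{q'})$, where $s^2=\kappa r^2/q'\le2r^2$.

In the second case $q\ge\kappa>r^{-2}$. Gaussian concentration gives
$$\Pr(v\text{ is not regular})\le2r^{-d}e^{-c/r^2},\tag{4}$$
which is as small as we wish once $r_0$ is small.

### B.2 Two hypotheses with the same nuisance functions

Let $J=\lceil\log n\rceil$.

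**Lemma 2.** *There is a smooth $\omega$ supported in $[-\frac18,\frac18]$ such that $\int x^l\omega(x)\,dx=0$ for $0\le l<J$, $\|\omega^{(k)}\|_\infty\le C_kJ^{k-1}$ for $k\ge0$, and $\int\omega^2\ge cJ^{-2}$.*

*Proof.* Divide the interval into $2J$ equal parts. On each, place a rescaled copy $\Lambda_i$ of a fixed smooth bump, with height $1/J$. The vectors $\alpha\in[-1,1]^{2J}$ for which $\sum_i\alpha_i\Lambda_i$ satisfies the $J$ moment equations form a nonempty polytope. A vertex has at least $J$ coordinates equal to $\pm1$, and gives the required function. ∎

Fix a nonzero smooth $\chi_0$ supported in $[-\frac18,\frac18]^{d-1}$, with $\chi_0=1$ if $d=1$. Define
$$\Omega(z)=c_0\,r\,\omega(t_1)\chi_0(t'),$$
with $c_0$ small enough that $|\nabla\Omega|\le1/2$. Then
$$\int\Omega=\int z_1\Omega=0,\qquad\int\Omega^2\ge cr^2/J^2.$$
For $j\in\{0,1\}$, put $\tau_j(z)=z+j\Omega(z)e_1$. This is an increasing bijection on each segment of the cube parallel to $e_1$. It is therefore a diffeomorphism of the cube, with bi-Lipschitz constant at most 2 and Jacobian in $[\frac12,\frac32]$.

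Define $P_{j,v}$ as follows.

1. Draw $A\sim\text{Bernoulli}(1/2)$.
2. Given $A=1$, draw $z$ uniformly. Given $A=0$, draw it from the density $\frac12+z_1+j\Omega(z)$.
3. Set the block's factor to $f=\tau_j(z)$ and its measurement to $\phi_v(z)+u$.
4. Draw $Y\sim\text{Bernoulli}(f_1)$ if $A=1$, and set $Y=0$ otherwise.
5. Give the other block an independent uniform factor and fixed linear loadings.

The loading map is $\phi_v\circ\tau_j^{-1}$. The density of $f$ lies in $[\frac12,\frac52]$, and its control-to-treated density ratio is $\frac12+f_1$ under both hypotheses. For regular $v$, the law thus belongs to $\mathcal P_M$ or $\mathcal P_X$, according to the block chosen. Generating potential variables from independent noises makes the causal identification assumptions hold. The chain rule also gives the derivative bound $C_k\sqrt\kappa(J/r)^{k-1}$ used in Section 5.

For the mediator block,
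$$\theta_0=\int(z_1+j\Omega)\big(\tfrac12+z_1+j\Omega\big)=\tfrac7{12}+j\int\Omega^2.$$
For the covariate block, $\theta_0=\mathbb Ef_1$ is the average of this quantity and $1/2$. In either case, the hypotheses are separated by at least $cr^2/J^2$.

### B.3 Revealing the other units

Let $\mathcal D$ consist of at most $n$ independent units, each drawn from $P_{0,v}$ or $P_{1,v}$, together with their values of $z$. Let $N_Q$ count those in $Q$. The density of $z$ is at most $5/4$, so $\mathbb EN_Q\le\frac54nr^d$.

The only information about $v_Q$ comes from observations $b(t)v_Q+\text{noise}$ with known coefficients $|b(t)|\le1$. Under the Gaussian prior, conjugacy gives
$$v_Q\mid\mathcal D\sim\mathcal N\big(\bar v_Q,(1-\gamma_Q)s^2I\big),\qquad \bar v_Q\mid(z_i)_i\sim\mathcal N(0,\gamma_Qs^2I),\tag{5}$$
where $\gamma_Q$ depends only on the $z_i$ and $0\le\gamma_Q\le\min(1,N_Qs^2)$.

Now choose $r=1/\lceil1/(r_0\varepsilon)\rceil$, so that $r\asymp\varepsilon$. By the definition of $\varepsilon$, either $\kappa r^2\le1$ or
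$$\kappa^2r^4(1+nr^d)\le q.\tag{6}$$
Let $V,V'$ be independent draws of $v_Q$ from its posterior given $\mathcal D$. We claim that
$$\mathbb E\,e^{|\langle V,V'\rangle|}\le C.\tag{7}$$

Under the deterministic prior, $\langle V,V'\rangle=\kappa r^2\le1$. Under the Gaussian prior, condition on the $z_i$. By (5), the coordinates of $(V,V')$ are independent centered normal pairs with variance $s^2$ and correlation $\gamma_Q$. Using $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,
$$\mathbb E\big[e^{\pm\langle V,V'\rangle}\mid(z_i)_i\big]=\{1\mp2\gamma_Qs^2-(1-\gamma_Q^2)s^4\}^{-q'/2}\le e^{a(2N_Q+1)},\qquad a=q's^4.$$
Inequality (6) gives $a(1+nr^d)\le2$. Since $N_Q$ is a sum of independent Bernoulli variables,
$$\mathbb Ee^{2aN_Q}\le\exp\{\tfrac54nr^d(e^{2a}-1)\}\le C.$$
This proves (7).

### B.4 Changing one unit at a time

Let $\mathbb Q_i$ be the law of the observed sample when $v$ is drawn from the prior, the first $i$ units follow $P_{1,v}$, and the rest follow $P_{0,v}$. To compare $\mathbb Q_i$ with $\mathbb Q_{i-1}$, reveal the data $\mathcal D$ of all units other than $i$, including their $z$'s. The joint law of $(v,\mathcal D)$ is the same in both experiments.

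For unit $i$, the two densities of $(z,A,Y)$ differ by $\Omega(z)/2$ at $(A,Y)=(1,1)$ and $(0,0)$, and by $-\Omega(z)/2$ at $(1,0)$. Writing $\|\cdot\|_1$ for the total mass of a signed measure,
$$\|\mathbb Q_i-\mathbb Q_{i-1}\|_1\le\frac32\,\mathbb E\Big\|\int\Omega(z)\,\mathbb E\big[\mathcal N(\phi_v(z),I_q)\mid\mathcal D\big]\,dz\Big\|_1 .$$
The function $\Omega$ is supported on the cores. There, the first $d$ measurement coordinates do not depend on $t_1$ or $v$. The triangle inequality over $Q$ and $t'$ bounds the last display by $C\max_Q\mathbb E\|H_Q\|_1$, where
$$H_Q=\int\omega(x)\,\mathbb E\big[\mathcal N(xv_Q,I_{q'})\mid\mathcal D\big]\,dx .$$

Put $\omega_l=\int x^l\omega(x)\,dx$, so that $|\omega_l|\le C8^{-l}$. Apply Cauchy–Schwarz to the density of $H_Q$ relative to $\mathcal N(0,I_{q'})$. This gives
$$\begin{aligned}
\|H_Q\|_1^2&\le\iint\omega(x)\omega(x')\,\mathbb E\big[e^{xx'\langle V,V'\rangle}\mid\mathcal D\big]\,dx\,dx'\\
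&=\sum_{l\ge J}\frac{\omega_l^2}{l!}\,\mathbb E\big[\langle V,V'\rangle^l\mid\mathcal D\big]
\le C\,64^{-J}\,\mathbb E\big[e^{|\langle V,V'\rangle|}\mid\mathcal D\big].
\end{aligned}$$
By (7), $\mathbb E\|H_Q\|_1\le C8^{-J}\le Cn^{-2}$. Summing over $i$ yields $\|\mathbb Q_n-\mathbb Q_0\|_1\le C/n$.

Consequently, under at least one of these two mixtures, any estimator errs by at least half the separation with probability at least $1/2-C/n$. Discarding irregular $v$ costs at most (4). For small $r_0$ and large $n$, the remaining probability is at least $1/3$. ∎

## C Analysis of Algorithm 1

Write $\ell=\log n$. Chernoff's inequality on a grid of side of order $(\ell/n)^{1/d}$ shows that, with probability at least $1-n^{-10}$,
$$cn(r\wedge1)^d\le\#\{i:|f_i-f|\le r\}\le Cn(r\wedge1)^d\tag{8}$$
for all $f\in[0,1]^d$ and all $r\ge C(\ell/n)^{1/d}$.

**Lemma 3.** *Fix $f_1,\dots,f_n$ satisfying (8), and optionally an arbitrary further point $f_0$. Suppose $h_0\le1$. With probability at least $1-n^{-10}$, Algorithm 1 gives*
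$$|f_i-f_j|\le\hat D_{ij}\le C_1(|f_i-f_j|\vee h_0)\quad\text{for all }i\ne j.$$

*Proof.* Let $x_i=\phi(f_i)$. A covariance calculation shows that the copies in Step 2 are independent $\mathcal N(x_i,\sigma^2I_q)$ vectors. Since $h_0\ge n^{-1/d}$, we have $\sigma^2\le C\ell$. We prove by induction that
$$\{j:|x_j-x_i|\le R_k/2\}\subset N_k(i)\subset\{j:|x_j-x_i|\le R_k\}.\tag{9}$$
This holds for $k\le0$. Condition on the copies used before level $k$, and suppose (9) holds through that level. Fix $i$ and $j\in N_k(i)\setminus\{i\}$. Write $R=R_k$, $r=R/\sqrt\kappa$, $\Delta=x_j-x_i$ and $\eta=1/20$.

*Counts.* The set $I$ contains every unit within $2R$ of $x_i$, and none beyond $4R$. It therefore contains
$$B_j=\{l:|x_l-x_j|\le\eta R\}$$
and the analogous set $B_i$. For large $C_0$, (8) shows that $m$, $|B_i|$ and $|B_j|$ are all of order $nr^d$, and that $m\ge40\ell$. Choose the constant $b_0$ so that $|B_i|,|B_j|\ge4m/b_0^2$. Then choose $k_0\ge32b_0^2/\eta^2$. Neither choice depends on $C_0$.

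*Noise.* Let $\Phi$ be the centered matrix with rows $x_l$, $l\in I$. Then $\|\Phi\|_F\le4\sqrt mR$. If $\sigma U$ is the noise in $Z$, then
$$E:=\hat G-\Phi\Phi^\top=\sigma(\Phi U^\top H+HU\Phi^\top)+\sigma^2H(UU^\top-qI_m)H.$$
Standard Gaussian matrix bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1) give, with probability at least $1-Ce^{-m}$,
$$\|U\Phi^\top\|\le C\sqrt m\|\Phi\|,\qquad\|UU^\top-qI_m\|\le C(\sqrt{qm}+m).$$
Hence $\|E\|/m\le C\Xi$, where $\Xi=\sigma R+\sigma^2+\sigma^2\sqrt{q/m}$.

Write $Z''_j-Z''_i=\Delta+\sqrt2\sigma e$, and let $\sigma U'$ be the noise in $Z'$. For $\alpha\perp\mathbf 1$,
$$\alpha^\top Z'(Z''_j-Z''_i)-\alpha^\top\Phi\Delta=\sqrt2\sigma\,\alpha^\top\Phi e+\sigma\,\alpha^\top U'(\Delta+\sqrt2\sigma e).$$
The space $\mathcal W$ has bounded dimension and is independent of the standard Gaussian pair $(U',e)$. With probability at least $1-Cn^{-20}$, the projections of $\Phi e$ and $U'(\Delta+\sqrt2\sigma e)$ on $\mathcal W$ therefore have norms at most
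$$C\sqrt{m\ell}\,R\qquad\text{and}\qquad C\sqrt\ell\,\{R+\sigma\sqrt{q+\ell}\},$$
respectively. Uniformly over feasible $\alpha$, the objective defining $\Gamma_{ij}$ is thus within $C\sqrt\ell\,\Xi$ of
$$|\Delta|^2-|\Delta-\Phi^\top\alpha|^2.\tag{10}$$

Since $r\ge h_0$, we have $R\ge C_0\ell$ and $R^4m\ge c(C_0\ell)^{d+4}q$. For large $C_0$, it follows that the error in (10) is at most $R^2/100$ and that $2b_0^2\|E\|/m\le\eta^2R^2/2$.

*Approximation.* Let $\alpha^*=\mathbf 1_{B_j}/|B_j|-\mathbf 1_{B_i}/|B_i|$. Then $\alpha^*\perp\mathbf 1$, $|\alpha^*|\le b_0/\sqrt m$ and $|\Phi^\top\alpha^*-\Delta|\le2\eta R$. Its projection $\alpha$ on $\mathcal W$ is feasible. By Weyl's inequality and $\lambda_{k_0+1}(\Phi\Phi^\top)\le16mR^2/k_0$,
$$|\Phi^\top(\alpha^*-\alpha)|^2\le\Big(\frac{16mR^2}{k_0}+2\|E\|\Big)\frac{b_0^2}m\le\eta^2R^2.$$
The maximum of (10) therefore lies between $|\Delta|^2-9\eta^2R^2$ and $|\Delta|^2$. Hence
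$$\big|\Gamma_{ij}-|\Delta|^2\big|\le R^2/25.$$
Thresholding at $R^2/8$ retains $j$ if $|\Delta|\le R/4$ and removes it if $|\Delta|>R/2$. A union bound over $(i,j,k)$ proves (9).

Finally, (9) places the minimum in Step 4 between $|x_i-x_j|$ and $\max(4|x_i-x_j|,R_K)$. Since $R_K<2\sqrt\kappa h_0$, Assumption 1 gives the result. ∎

**Lemma 4.** *Let $h_0\le h\le1$. With probability at least $1-n^{-4}$ over the training stage, the following hold.*

*(a) Distinct landmarks have latent distance greater than $h$, and every point of the cube is within $(C_2+1)h$ of a landmark.*

*(b) For a new unit with factor $f_0$ and label $S$, outside an event of conditional probability at most $n^{-4}$, we have $|f_0-f_S|\le Ch$, and $S=a$ whenever $a\in\mathcal A$ and $|f_0-f_a|\le h$.*

*Proof.* Suppose (8) and Lemma 3 hold for the first run. Distinct landmarks are then more than $(C_1+2)h$ apart. By maximality, each training factor is within $C_2h$ of a landmark. By (8), each point is within $h$ of a training factor. This proves (a).

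If Lemma 3 also holds for the rerun, then
$$|f_0-f_S|\le\min_a\hat D_{0a}\le C_1(C_2+1)h.$$
If $|f_0-f_a|\le h$, then $\hat D_{0a}\le C_1h$, while every other landmark $b$ has $\hat D_{0b}>(C_1+1)h$. Given (8), the rerun fails with probability at most $n^{-10}$. Markov's inequality turns this into the conditional statement in (b). ∎

## D Proof of Theorem 2

The claim is trivial if $h>1$. Otherwise, (1) shows that Lemma 4 applies to both blocks on each half-sample. Condition on a successful training stage. Its failure contributes $O(n^{-4})$, since $\hat\theta$ and $\Psi$ are bounded.

The evaluation units and their labels are now i.i.d. By Lemma 4(b) and Assumption 2,
$$p_{sta}:=P(S=s,T=t,A=a)\ge ch^{\bar d}-Cn^{-4}\ge c\ell^2/n.\tag{11}$$

**Bias.** Define
$$\bar\pi=P(A=1\mid S),\qquad\bar\rho=P(A=1\mid S,T),$$
$$m_{ST}=\mathbb E(Y\mid S,T,A=1),\qquad m_S=\mathbb E(m_{ST}\mid S,A=0).$$
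The labels are independent of $(A,Y)$ given $\boldsymbol f$, and $S$ is independent of $(\boldsymbol f_M,A,Y)$ given $\boldsymbol f_X$. Hence $\bar\pi$, $\bar\rho$ and $m_{ST}$ are conditional averages of $\pi_1$, $\rho$ and $\mu_1$. Also,
$$\mathbb E(\mu_1\mid S,A=0)=\mathbb E(\mu_{10}\mid S,A=0).$$
By (11), the exceptional event of Lemma 4(b) has probability $O(n^{-3})$ within each cell. Outside it, the factors are within $Ch$ of their landmarks. Lipschitz continuity therefore gives
$$\|\bar\pi-\pi_1\|_2+\|\bar\rho-\rho\|_2+\|m_{ST}-\mu_1\|_2+\|m_S-\mu_{10}\|_2\le Ch.\tag{12}$$

Set $W_0=1/(1-\bar\pi)$, $W_1=W_0(1-\bar\rho)/\bar\rho$, and
$$\bar\Psi=m_S+AW_1(Y-m_{ST})+(1-A)W_0(m_{ST}-m_S).$$
The weights are bounded, and (12) gives $\|\bar\Psi-\Psi\|_2\le Ch$. Iterated expectations yield
$$\mathbb E\bar\Psi-\theta_0=\mathbb E\Big[W_0\frac{\bar\rho-\rho}{\bar\rho}(m_{ST}-\mu_1)\Big]+\mathbb E\big[W_0(\pi_1-\bar\pi)(m_S-\mu_{10})\big]=O(h^2).$$
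Writing $\mathbb P_{n'}$ for the evaluation average, we obtain
$$\mathbb E|\mathbb P_{n'}(\bar\Psi-\Psi)|\le C(h^2+hn^{-1/2}).\tag{13}$$

**Estimated weights.** When no cell is empty, (2) equals $\mathbb P_{n'}\bar\Psi$ with $W_0,W_1$ replaced by
$$\hat W_0=n_s/n_{s0},\qquad\hat W_1=\hat W_0\,n_{st0}/n_{st1}.$$
Let $\mathcal E_1$ be the event that every $n_{sta}$ is within a factor $1\pm C\ell^{-1/2}$ of its mean. By (11) and Chernoff's inequality, $P(\mathcal E_1)\ge1-n^{-2}$. Let $\mathcal E_0\supset\mathcal E_1$ be the corresponding event for the $n_{sa}$. On $\mathcal E_a$, we have $|\hat W_a-W_a|\le C\ell^{-1/2}$.

Given all $(S_i,T_i,A_i)$, the quantities $\hat W_1$ and $\mathcal E_1$ are fixed, and the residuals $A_i(Y_i-m_{S_iT_i})$ are independent, bounded and centered. Given all $(S_i,A_i)$, the same is true of $\hat W_0$, $\mathcal E_0$ and the residuals $(1-A_i)(m_{S_iT_i}-m_{S_i})$. Each weight replacement thus has second moment at most $C/(n\ell)$ on its event.

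Combining this with (13) and averaging the two halves proves the expansion. Since $\Psi$ is bounded, the central limit theorem gives the last assertion. ∎

## E Proof of Theorem 3

### E.1 Lower bound

Use $P_{0,v}$ from Appendix B, for which $f=z$ has density at least $3/4$. Take $r=1/\lceil1/(r_0\delta)\rceil$. Let $\mathcal D$ contain the training sample, its factors and any training randomness.

Call a cell *unresolved* if its posterior mean satisfies $|\bar v_Q|\le1$. Each cell is unresolved with probability at least $1/2$. This is immediate if $\kappa r^2\le1$. Otherwise, the choice of $r$ gives one of the following.

- $n\kappa^2r^{d+4}\le q/5$. Then (5) gives $\mathbb E|\bar v_Q|^2\le q's^4\,\mathbb EN_Q\le1/2$, and Markov's inequality applies.
- $nr^d\le1/4$. Then $Q$ is empty with probability at least $1/2$, in which case $\bar v_Q=0$.

To control the tails of $\hat g$, let $\iota$ be $r$ times the Hilbert-space feature map of the Gaussian kernel with bandwidth $r$. Thus
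$$|\iota(x)|=r,\qquad|\iota(x)-\iota(x')|^2=2r^2\{1-e^{-|x-x'|^2/(2r^2)}\}\le|x-x'|^2.$$
Put $G=\iota\circ\hat g$. Let $\bar G(z)$ and $\mathsf V(z)$ be the mean and total variance of $G(\phi_v(z)+u)$ over the new noise $u$.

Let $\mathcal C$ be the set of core points with $t_1\in[\frac1{16},\frac18]$. Its volume is a constant depending only on $d$. For $z\in\mathcal C$, let $z^*$ be the reflection $t_1\mapsto-t_1$, so that $|z-z^*|\ge r/8$.

**An encoder separates the pair only at the price of variance.** In an unresolved cell, we claim
$$\mathbb E\big[|\bar G(z)-\bar G(z^*)|^2\mid\mathcal D\big]\le9\,\mathbb E\big[\mathsf V(z)+\mathsf V(z^*)\mid\mathcal D\big].\tag{14}$$
Condition on $\mathcal D$, and let $M_+,M_-$ be new measurements at $z,z^*$. They are Gaussian with a common covariance at least $I_q$, and their means differ by $2t_1|\bar v_Q|\le1/4$. Their $\chi^2$ divergence is therefore at most $e^{1/16}-1<1$. By Cauchy–Schwarz,
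$$|\mathbb EG(M_+)-\mathbb EG(M_-)|^2\le\operatorname{Var}G(M_-).$$

Gebelein's (1941) inequality states that, for jointly Gaussian $(V,W)$ with canonical correlations at most $\gamma$,
$$\operatorname{Var}\mathbb E[G(W)\mid V]\le\gamma^2\operatorname{Var}G(W).$$
It applies coordinatewise to Hilbert-valued $G$. The posterior variance of each coordinate of $v_Q$ is at most one, so we may take $\gamma^2=1/2$ for $(v_Q,M_\pm)$. The variance decomposition now gives
$$\operatorname{Var}\bar G(z)\le\mathbb E\mathsf V(z),\qquad\operatorname{Var}G(M_+)\le2\,\mathbb E\mathsf V(z),$$
and likewise at $z^*$. Splitting $\bar G(z)-\bar G(z^*)$ into two centered terms and a difference of means proves (14).

**An accurate encoder must separate the pair.** For an admissible $\nu$, put $e(z)=\mathbb E_u|\hat g(\phi_v(z)+u)-\nu(z)|^2$. Then
$$\mathsf V(z)+|\bar G(z)-\iota(\nu(z))|^2\le e(z).$$
Since $|\nu(z)-\nu(z^*)|\ge r/8$, there is a numerical constant $c_2\in(0,1)$ such that
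$$c_2r^2\le e(z)+e(z^*)+|\bar G(z)-\bar G(z^*)|^2.$$
Let $\mathcal C_u$ be the part of $\mathcal C$ in unresolved cells, and define
$$U_1=\int_{\mathcal C_u}\{\mathsf V(z)+\mathsf V(z^*)\}\,dz,\qquad U_2=\int_{\mathcal C_u}\{c_2r^2-|\bar G(z)-\bar G(z^*)|^2\}\,dz.$$
The preceding bounds show that $U=\max(U_1,U_2)$ satisfies
$$0\le U\le\min\{2r^2,\tfrac43d_{\mathcal V}(\hat g)^2\}.$$
By (14),
$$10\,\mathbb EU\ge9\,\mathbb EU_1+\mathbb EU_2\ge c_2r^2|\mathcal C|/2.$$
Hence $\Pr(U\ge cr^2)\ge c$, with $c$ independent of $r_0$. Choose $r_0$ so that (4) is at most $c/2$. Some regular $v$ then satisfies part (a).

### E.2 Upper bound

If $h_0>1$, take $\hat g=0$ and $\nu(f)=f$. Otherwise, construct the landmarks with $h=h_0$. Choose points $\zeta_a\in[0,1]^d$ such that
$$\hat D_{ab}/C_1\le|\zeta_a-\zeta_b|\le\hat D_{ab}\quad\text{for distinct }a,b\in\mathcal A,$$
and set them to zero if this is impossible. On the successful event of Lemma 4, the choice $\zeta_a=f_a$ is feasible. Every feasible choice then satisfies
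$$|f_a-f_b|/C_1\le|\zeta_a-\zeta_b|\le C_1|f_a-f_b|.$$

Put $C_3=C_1\{1+4(C_2+1)\}$. Define $\hat g(M)$ as the average of $C_3\zeta_{S}$ over the auxiliary randomness used to compute the label $S$ of $M$.

For the analysis, let $a(f)$ be a landmark nearest to $f$, and set
$$\nu(f)=C_3\zeta_{a(f)}+f-f_{a(f)}.$$
This map preserves distances between points with the same nearest landmark. If $a=a(f)$ and $b=a(f')$ differ, Lemma 4(a) gives
$$|\nu(f)-\nu(f')|\ge\frac{C_3}{C_1}|f_a-f_b|-2(C_2+1)h\ge|f_a-f_b|+2(C_2+1)h\ge|f-f'|.$$
Thus $\nu$ is admissible.

Outside the exceptional event of Lemma 4(b), we have $|f_S-f_{a(f)}|\le Ch$, and hence $|C_3\zeta_S-\nu(f)|\le Ch$. All these quantities are bounded, so Jensen's inequality gives $d_{\mathcal V}(\hat g)\le Ch$ on the successful training event. On its complement, $d_{\mathcal V}(\hat g)\le C$. Taking expectations proves part (b). ∎
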